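# A POLYLOGARITHMIC FITZGERALD–HORN LAW FOR SINKHORN DIVERGENCES ON FINITE METRIC SPACES OF POLYNOMIAL SPREAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sinkhorn divergence that is non-negative at regularization $\varepsilon_0$ can become negative at a smaller regularization, as Eriksson recently showed. On $n\ge3$ points, the FitzGerald–Horn theorem on Hadamard powers guarantees that non-negativity returns for $\varepsilon\le\varepsilon_0/(n-2)$. We prove that the triangle inequality improves this guarantee exponentially, provided the spread $\Delta$ (the ratio of the largest to the smallest distance) is at most polynomial in $n$.

First, if the cost is an $n$-point metric of spread $\Delta$ and $S_{\varepsilon_0}\ge0$, then $S_\varepsilon$ is strictly positive definite whenever
$$\varepsilon_0/\varepsilon\;\ge\;c_0\log n\cdot\min\{\Delta,\ \log n\cdot\log(2\Delta)\},$$
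where $c_0$ is an absolute constant. For the shortest-path metric of any connected unweighted graph, this factor is $O(\log^3n)$. Second, for metrics of spread at most $2$, the optimal factor has order exactly $\log n$. Third, the triangle inequality must hold exactly: for every fixed $\eta>0$, costs within a factor $1+\eta$ of an ultrametric of polynomial spread can require the full factor $n-2$. Fourth, a metric of polynomial spread has at most $n(\log n)^{O(1)}$ separate intervals of positivity, and metrics of bounded spread can have linearly many.

2020 *Mathematics Subject Classification.* Primary 15B48, 49Q22; Secondary 51F99, 05C12, 46E22.

*Key words and phrases.* Sinkhorn divergence, Hadamard power, critical exponent, positive definite metric space, re-entrant positivity.

## 1. Introduction

Let $X$ be a set of $n\ge2$ points with a symmetric cost $C$. For probability vectors $\alpha,\beta$ on $X$ and $\varepsilon>0$, the entropic transport cost and the Sinkhorn divergence [6, 8] are
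$$\mathrm{OT}_\varepsilon(\alpha,\beta):=\min_{\pi\in\Pi(\alpha,\beta)}\big\{\langle C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\beta)\big\},$$
$$S_\varepsilon(\alpha,\beta):=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta).$$
Here $\Pi(\alpha,\beta)$ is the set of couplings. We write $S_\varepsilon\ge0$ if the divergence is non-negative on all pairs.

Its sign is governed by the Gibbs kernel $K_\varepsilon=(e^{-C(x,y)/\varepsilon})$. Completing a theorem of Feydy et al. [6], Eriksson [5, Theorem 3.1] proved that
$$S_\varepsilon\ge0\iff K_\varepsilon\succeq0. \tag{1}$$
The same theorem gives, for every symmetric cost,
$$S_\varepsilon(\alpha,\beta)\ge\frac\varepsilon2(u_\alpha-u_\beta)^\top K_\varepsilon(u_\alpha-u_\beta), \tag{2}$$
where $u_\alpha\ge0$ solves $u_\alpha\circ(K_\varepsilon u_\alpha)=\alpha$ and $\circ$ is the entrywise product. These are the only facts about optimal transport that we use.

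Lowering the regularization from $\varepsilon_0$ to $\varepsilon$ raises each entry of the kernel to the power $\gamma=\varepsilon_0/\varepsilon$. FitzGerald and Horn [7] showed that the entrywise power $\gamma>0$ preserves all positive semidefinite $n\times n$ matrices with positive entries exactly when $\gamma$ is an integer or $\gamma\ge n-2$. Thus, for $n\ge3$,
$$S_{\varepsilon_0}\ge0\ \Longrightarrow\ S_\varepsilon\ge0\quad\text{for all }\varepsilon\le\varepsilon_0/(n-2). \tag{3}$$
Eriksson drew this conclusion and constructed costs whose positivity is *re-entrant*: it is lost and then regained as $\varepsilon$ decreases. His examples are not metrics, and he asked whether metrics can behave in this way [5, Remark 5.3].

For a metric $d$, the problem concerns the set of scales $t$ at which $e^{-td}\succeq0$. This set is also central to the theory of magnitude [13, 14]. The general theory of Hadamard powers says little about it:

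- The threshold $n-2$ is already attained in rank two [7, 10], and the admissible exponents can form several intervals [1].
- Smaller thresholds are known for prescribed zero patterns [9], but Gibbs kernels have no zeros.
- Inverse $M$-matrices are preserved by every power $\gamma\ge1$ [2], but they account only for special metrics.

We know of no earlier improvement of (3) valid for all graph metrics. We therefore ask:

1. *Range:* How far below a valid regularization can negativity reappear for a metric cost?
2. *Mechanism:* Does the answer depend on the exact triangle inequality, or only on the coarse geometry?
3. *Number of phases:* How often can positivity be lost and regained?

The *spread* of a finite metric is $\Delta:=\max d/\min_{x\ne y}d(x,y)$. A family of metrics has *polynomial spread* if $\Delta\le n^{O(1)}$. This includes all connected graphs with polynomially bounded positive integer edge lengths. In this class we answer the three questions, up to powers of $\log n$.

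**Overview of Main Results.** Put
$$\Gamma(n,\Delta):=c_0\log n\cdot\min\{\Delta,\ \log n\cdot\log(2\Delta)\}, \tag{4}$$
with an absolute constant $c_0$ fixed in Section 4.

- **Shallow Gaps for Every Cost (Theorem 2.2).** If $S_{\varepsilon_0}\ge0$, then $S_\varepsilon\ge-5\varepsilon n^{3/2}e^{-\varepsilon_0/(48\varepsilon)}$ for all $\varepsilon\le\varepsilon_0$.
- **Conditioning from the Triangle Inequality (Theorem 3.3).** If $d$ is a metric and $e^{-d}\succeq0$, then an entrywise power of order $O(\log^2n)$ is strictly positive definite, with an explicit eigenvalue bound. The order of this power does not depend on the spread.
- **The Metric FitzGerald–Horn Law (Theorem 4.1).** This is the main theorem. For metric costs, the factor $n-2$ in (3) can be replaced by $\Gamma(n,\Delta)$, and the resulting positivity is strict and quantitative.
- **Sharpness (Theorems 5.1 and 5.2).** Metrics of spread at most $2$ can require a factor of order $\log n$, which matches (4) and answers Eriksson's question affirmatively. Costs within any fixed factor $1+\eta$ of an ultrametric of polynomial spread can require $n-2$.
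- **The Number of Phases (Theorem 6.1).** For metric costs, $\{\varepsilon:S_\varepsilon\ge0\}$ has at most $3n\Gamma^2\log\Gamma$ connected components. Metrics of spread at most $5$ can have linearly many.

The main theorem combines the first two results. Fractional powers lose positivity only by an exponentially small amount, while the triangle inequality gives integer powers enough positivity to absorb that loss.

Several tools have known origins. Section 2 uses the Bhattacharyya bound for maximum-likelihood decoding and an inequality of Vybíral [15] (see also [11]). Lemma 3.1 is a spherical form of the antipodality of non-obtuse sets used by Danzer and Grünbaum [3]. Lemma 3.2 is related to the halving argument of Wigderson and Yehudayoff [16] for subsets of the Boolean cube. Our separating functions are not $\{0,1\}$-valued, so we replace counting by a potential function.

## 2. Hadamard Powers and the Shallowness of Re-Entrant Gaps

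We write $A^{\circ\gamma}$ for the entrywise power, $J$ for the all-ones matrix (so $A^{\circ0}=J$), and $|\cdot|$ for the Euclidean norm. A *positive correlation matrix* is a matrix $K\succeq0$ with unit diagonal and positive entries. It can be written as $K(x,y)=\langle v_x,v_y\rangle$ with unit vectors $v_x\in\mathbb R^n$.

**Lemma 2.1** (Elementary facts)**.** *Let $K$ be an $n\times n$ positive correlation matrix.*

(a) *If $A\succeq\lambda I$ and $P\succeq0$ has constant diagonal $p$, then $A\circ P\succeq\lambda pI$.*

(b) *If $0\le j\le L$ are even integers, then $K^{\circ L}\succeq\frac1nK^{\circ j}$.*

(c) *For each $a\in X$, the matrix*
$$B_a(x,y):=\frac{K(x,y)}{K(x,a)K(y,a)}-1$$
*is positive semidefinite.*

(d) *Let $B\succeq0$ have diagonal entries at most $b\in(0,\frac12]$, and let $\theta\ge0$. Then*
$$(J+B)^{\circ\theta}=\sum_{j=0}^{\lceil\theta\rceil}\binom\theta jB^{\circ j}+R,\qquad\max_{x,y}|R(x,y)|\le b^\theta,$$
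*and every term of the sum is positive semidefinite.*

*Proof.* *Proof of (a).* Apply the Schur product theorem to $(A-\lambda I)\circ P$.

*Proof of (b).* Write $K^{\circ(L-j)/2}$ as the Gram matrix of unit vectors $e_x\in\mathbb R^n$. Comparing the Frobenius norm with the trace gives
$$w^\top K^{\circ(L-j)}w=\Big\|\sum_xw_xe_xe_x^\top\Big\|_F^2\ge\frac1n\Big(\sum_xw_x\Big)^2.$$
Thus $K^{\circ(L-j)}\succeq J/n$, which is the inequality of [15]. Multiply it entrywise by $K^{\circ j}$.

*Proof of (c).* The matrix $B_a$ is the Gram matrix of the vectors $v_x/K(x,a)-v_a$.

*Proof of (d).* Every entry of $B$ has absolute value at most $b$, so the binomial series converges. Put $N=\lceil\theta\rceil$. The coefficients $\binom\theta j$ are non-negative for $j\le N$, and $\binom\theta N\le1$. Their absolute values do not increase for $j\ge N$, because $|\theta-j|\le j+1$. The remainder is therefore at most $b^{N+1}/(1-b)\le b^\theta$ in each entry. □

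Parts (c) and (d) show that a large power of $K$ is almost positive semidefinite near any one point. To pass to the whole space, we use half of the exponent to build an exact positive semidefinite partition of unity.

**Theorem 2.2** (Exponentially shallow gaps)**.**

(a) *For every $n\times n$ positive correlation matrix $K$ and every real $\gamma\ge1$,*
$$\lambda_{\min}(K^{\circ\gamma})\ge-5n^{3/2}e^{-\gamma/48}.$$

(b) *For every symmetric cost on $n$ points, if $S_{\varepsilon_0}\ge0$ and $\varepsilon\le\varepsilon_0$, then*
$$S_\varepsilon(\alpha,\beta)\ge-5\varepsilon n^{3/2}e^{-\varepsilon_0/(48\varepsilon)}\qquad\text{for all }\alpha,\beta.$$

*Proof.* *Proof of (a).* Put $m=\lceil\gamma/2\rceil$ and $\theta=\gamma-m\ge0$. For $a\in X$, let $N_a:=\{x:K(x,a)^2\ge\frac34\}$.

*The partition of unity.* Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $F_x:=\prod_{i=1}^m\langle v_x,g_i\rangle$. Order $X$, and let $\Omega_a$ be the event that $a$ is the first index maximizing $|F_a|$. The matrices
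$$M_a(x,y):=\mathbb E[F_xF_y\mathbf 1_{\Omega_a}]$$
are positive semidefinite and sum to $K^{\circ m}$. In particular $\sum_aM_a(x,x)=1$.

On $\Omega_a$ we have $|F_x|\le|F_a|$. Hence
$$M_a(x,x)\le\mathbb E|F_xF_a|=\psi(K(x,a))^m,\qquad\psi(t):=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big),$$
where $\psi(t)$ is the mean absolute product of two standard Gaussians with correlation $t$. Since $\psi'(t)=\frac2\pi\arcsin t$, the function $\psi$ is a power series in $t^2$ with non-negative coefficients. As $\psi(1)=1$, this gives $\psi(t)\le\frac2\pi+(1-\frac2\pi)t^2$, which is at most $e^{-1/12}$ when $t^2\le\frac34$. Therefore
$$M_a(x,x)\le e^{-m/12}\qquad(x\notin N_a). \tag{5}$$

*The local approximations.* We have
$$K(x,y)^\theta=K(x,a)^\theta K(y,a)^\theta\,(1+B_a(x,y))^\theta,$$
and $B_a(x,x)\le\frac13$ on $N_a$. By Lemma 2.1(c) and (d), there is a matrix $P_a\succeq0$, zero outside $N_a\times N_a$, with
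$$|K(x,y)^\theta-P_a(x,y)|\le3^{-\theta}\qquad(x,y\in N_a).$$
Outside $N_a\times N_a$, this difference is at most $1$.

*Assembly.* Write
$$K^{\circ\gamma}=\sum_aM_a\circ P_a+E,\qquad E:=\sum_aM_a\circ(K^{\circ\theta}-P_a).$$
The first sum is positive semidefinite.

To bound $E(x,y)$, use $|M_a(x,y)|^2\le M_a(x,x)M_a(y,y)$ and the Cauchy–Schwarz inequality in $a$. The indices with $x,y\in N_a$ contribute at most $3^{-\theta}$. By (5), the indices with $x\notin N_a$ contribute at most $\sqrt n\,e^{-m/24}$, and so do those with $y\notin N_a$. Since $m\ge\gamma/2$ and $\theta\ge\gamma/2-1$,
$$|E(x,y)|\le3^{-\theta}+2\sqrt n\,e^{-m/24}\le5\sqrt n\,e^{-\gamma/48}.$$
The operator norm of $E$ is at most $n$ times this bound.

*Proof of (b).* Subtracting $\frac12(C(x,x)+C(y,y))$ from $C(x,y)$ does not change any $S_\varepsilon$. We may therefore assume that $C$ has zero diagonal. By (1), $K_{\varepsilon_0}$ is then a positive correlation matrix. Since $u_\alpha\ge0$,
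$$|u_\alpha|^2\le u_\alpha^\top K_\varepsilon u_\alpha=1. \tag{6}$$
As both vectors are non-negative, $|u_\alpha-u_\beta|^2\le2$. Now combine (2) with (a) for $\gamma=\varepsilon_0/\varepsilon$. □

## 3. The Triangle Inequality and the Conditioning of Integer Powers

In this section, $d$ is a metric on $X$ and $K=(e^{-d(x,y)})$ is positive semidefinite. The triangle inequality reads
$$K(x,z)\ge K(x,y)K(y,z). \tag{7}$$
It implies that any two points, however close, are fully separated by a linear functional that remains bounded on all of $X$.

**Lemma 3.1** (Separating functionals)**.** *For $x\ne y$, put $\kappa=K(x,y)$ and*
$$f_{xy}(z):=\frac{K(x,z)-\kappa K(y,z)}{1-\kappa^2}.$$
*Then $f_{xy}(x)=1$, $f_{xy}\ge0$ and $f_{xy}+f_{yx}\le1$ on $X$. Moreover, $f_{xy}(z)=\langle\xi_{xy},v_z\rangle$ for a vector with $|\xi_{xy}|^2=1/(1-\kappa^2)$.*

*Proof.* The value at $x$ is immediate, and non-negativity is (7). Put $a=K(x,z)$ and $b=K(y,z)$. Then
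$$f_{xy}(z)+f_{yx}(z)=\frac{a+b}{1+\kappa}.$$
By (7), $\kappa\ge ab$, so $1+\kappa-a-b\ge(1-a)(1-b)\ge0$. Finally, take $\xi_{xy}=(v_x-\kappa v_y)/(1-\kappa^2)$. □

Let $m$ now denote the least even integer with $2^m\ge2n$, and put
$$r:=\lfloor\log_{3/2}n\rfloor,\qquad L:=mr=O(\log^2n). \tag{8}$$

**Lemma 3.2** (Soft halving)**.** *For every nonzero $w\in\mathbb R^X$, there is a product $p=\prod_{i=1}^jf_{x_iy_i}^{\,m}$ with $0\le j\le r$ such that*
$$\Big|\sum_zw_z\,p(z)\Big|\ge2^{-L-1}\|w\|_\infty.$$

*Proof.* For $w\ne0$, define the potential
$$\Phi(w):=\sum_z\Big(\frac{|w_z|}{\|w\|_\infty}\Big)^{1/m}\in[1,n].$$
Call $w$ *terminal* if $|\sum_zw_z|\ge\frac12\|w\|_\infty$.

Suppose that $w$ is not terminal, and choose $x$ with $|w_x|=\|w\|_\infty$. Then $\sum_{z\ne x}|w_z|>\frac12\|w\|_\infty$, so some $y\ne x$ satisfies
$$|w_y|\ge\frac{\|w\|_\infty}{2n}\ge2^{-m}\|w\|_\infty.$$
Put $w'_z=f_{xy}(z)^mw_z$ and $w''_z=f_{yx}(z)^mw_z$. By Lemma 3.1,
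$$\|w'\|_\infty=\|w\|_\infty,\qquad\|w''\|_\infty\ge2^{-m}\|w\|_\infty,\qquad|w'_z|^{1/m}+|w''_z|^{1/m}\le|w_z|^{1/m}.$$
Summing the last inequality over $z$ and dividing by $\|w\|_\infty^{1/m}$ gives
$$\Phi(w')+\tfrac12\Phi(w'')\le\Phi(w).$$
Hence one of $w',w''$ has potential at most $\frac23\Phi(w)$. Replace $w$ by that vector and repeat.

Since $1\le\Phi\le n$, we reach a terminal vector after $j\le r$ steps. It is the original vector multiplied by a product $p$ of the stated form. Its supremum norm is at least $2^{-jm}\ge2^{-L}$ times the original one. □

**Theorem 3.3** (Conditioning of integer powers)**.** *Let $d$ be an $n$-point metric with diameter $D$ and spread $\Delta$, and suppose that $K=e^{-d}\succeq0$. Put $s:=\min\{D,\frac1{10}\}$ and $\delta:=\min_{x\ne y}(1-K(x,y)^2)$.*

(a) *With $L$ as in (8), we have $\lambda_{\min}(K^{\circ L})\ge(\delta/4)^L/(4n^2)$.*

(b) *With $L':=2\lceil\Delta\log(2n)\rceil$, we have $\lambda_{\min}(K^{\circ L'})\ge(s/2)^{L'}/(4n^2)$.*

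(c) *There is an absolute constant $c_1$ such that*
$$\Lambda:=c_1\log n\cdot\min\{\Delta,\ \log n\cdot\log(2\Delta)\}$$
*satisfies $\Lambda\ge\log(4n^2)$, and $\lambda_{\min}(K^{\circ\ell})\ge s^\Lambda$ for some integer $1\le\ell\le\Lambda$.*

*Proof.* Fix $w\ne0$ and put $W_j:=\sum_zw_zv_z^{\otimes j}$, so that $|W_j|^2=w^\top K^{\circ j}w$.

*Proof of (a).* Take $p$ and $j$ from Lemma 3.2. The sum $\sum_zw_zp(z)$ is the inner product of $W_{jm}$ with a tensor product of $jm$ vectors of the form $\xi_{xy}$. Both $jm$ and $L$ are even, so Lemma 2.1(b) gives
$$4^{-L-1}\|w\|_\infty^2\le\delta^{-jm}|W_{jm}|^2\le n\,\delta^{-L}|W_L|^2.$$
Now use $\|w\|_\infty^2\ge|w|^2/n$.

*Proof of (b).* Put $\rho:=1-e^{-2D}\ge s$. Concavity of $t\mapsto1-e^{-2t}$ gives
$$\delta\ge\rho/\Delta\ge s/\Delta. \tag{9}$$
Choose $x$ with $|w_x|=\|w\|_\infty$, and let
$$h(z):=1-\frac{1-K(x,z)^2}{\rho}.$$
Then $h(x)=1$, and $0\le h\le1-1/\Delta$ at all other points. With $j=L'/2$, it follows that
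$$\Big|\sum_zw_zh(z)^j\Big|\ge\tfrac12\|w\|_\infty.$$
The function $h^j$ is a linear combination of the functions $K(x,\cdot)^{2i}$, $0\le i\le j$, whose coefficients have total absolute value at most $(2/\rho)^j$. For each such $i$, Lemma 2.1(b) gives
$$\Big|\sum_zw_zK(x,z)^{2i}\Big|\le|W_{2i}|\le\sqrt n\,|W_{L'}|.$$
Thus $\frac14\|w\|_\infty^2\le n(2/s)^{L'}|W_{L'}|^2$, which proves (b).

*Proof of (c).* We have $\log(1/s)\ge1$. By (9), the bound in (a) is at least $s^{\Lambda_1}$, where
$$\Lambda_1=L(1+\log(4\Delta))+\log(4n^2)=O(\log^2n\cdot\log(2\Delta)).$$
The bound in (b) is at least $s^{\Lambda_2}$, where $\Lambda_2=2L'+\log(4n^2)=O(\Delta\log n)$. Choose $c_1$ so that $\Lambda\ge\min\{\Lambda_1,\Lambda_2\}$ for all $n\ge2$ and $\Delta\ge1$. Take $\ell=L$ if $\Lambda_1\le\Lambda_2$, and $\ell=L'$ otherwise. □

**Remark 3.4.** By (a) and Lemma 2.1(a), $K^{\circ j}\succ0$ for every integer $j\ge L$, whatever the spread. In contrast, if a positive correlation matrix has rank two, its $j$-th entrywise power has rank at most $j+1$. That power is singular for all $j\le n-2$.

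## 4. The Metric FitzGerald–Horn Law

Fix $c_0:=210\,c_1$ in (4), so that $\Gamma=\Gamma(n,\Delta)=210\Lambda$.

**Theorem 4.1** (Metric FitzGerald–Horn law)**.** *Let $d$ be a metric on $n\ge2$ points with spread $\Delta$.*

(a) Kernels. *If $e^{-d}\succeq0$, then $e^{-\gamma d}\succ0$ for every real $\gamma\ge\Gamma$. More precisely, with $s=\min\{\max d,\frac1{10}\}$,*
$$\lambda_{\min}(e^{-\gamma d})\ge s^\Gamma. \tag{10}$$

(b) Sinkhorn divergences. *Take the cost $C=d$, and suppose that $S_{\varepsilon_0}\ge0$. Then for every $\varepsilon\le\varepsilon_0/\Gamma$ and all $\alpha,\beta$,*
$$S_\varepsilon(\alpha,\beta)\ge\frac{\varepsilon}{8n^2}\,\min\Big\{\frac{\max d}{\varepsilon_0},\frac1{10}\Big\}^{\Gamma}\,\|\alpha-\beta\|_1^2.$$

*In particular, the factor $\Gamma$ is $O(\log^3n)$ for connected unweighted graphs, and $O(\log n)$ for metrics of bounded spread.*

*Proof.* *Proof of (a).* Put $K=e^{-d}$ and $D=\max d$, and take $\ell$ from Theorem 3.3(c). By Lemma 2.1(a), a lower bound on $\lambda_{\min}(K^{\circ\gamma})$ persists when $\gamma$ increases by $1$. It therefore suffices to treat $\Gamma\le\gamma\le\Gamma+1$.

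*Case 1: $D\ge\frac1{10}$.* Here $s=\frac1{10}$. Put $\omega:=5n^{3/2}e^{-(\gamma-\ell)/48}$. By Theorem 2.2(a), $K^{\circ(\gamma-\ell)}+\omega I\succeq0$. Lemma 2.1(a) then gives
$$K^{\circ\gamma}=K^{\circ\ell}\circ\big(K^{\circ(\gamma-\ell)}+\omega I\big)-\omega I\succeq(s^\Lambda-\omega)I.$$
We have $10n^{3/2}\le e^{2\Lambda}$ and
$$\frac{\gamma-\ell}{48}\ge\frac{209}{48}\Lambda\ge(2+\log10)\Lambda.$$
Hence $\omega\le\frac12s^\Lambda$, and $\lambda_{\min}(K^{\circ\gamma})\ge\frac12s^\Lambda\ge s^\Gamma$.

*Case 2: $D<\frac1{10}$.* Here $s=D$ may be arbitrarily small, so we need an error that shrinks with $s$. Fix $a\in X$, let $B=B_a$, and let $U=\operatorname{diag}(K(\cdot,a))$. Then
$$K^{\circ t}=U^t(J+B)^{\circ t}U^t\quad(t\ge0),\qquad e^{-D}I\preceq U\preceq I. \tag{11}$$
In particular $(J+B)^{\circ\ell}\succeq s^\Lambda I$. The diagonal entries of $B$ are at most $e^{2s}-1\le3s\le\sqrt s<\frac12$.

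Since $\binom\gamma j\ge\binom\ell j$ for $0\le j\le\ell$, Lemma 2.1(d) gives
$$(J+B)^{\circ\gamma}\succeq(J+B)^{\circ\ell}-ns^{\gamma/2}I\succeq\tfrac12s^\Lambda I.$$
The last step uses $2n\le s^{-\Lambda}$ and $\gamma/2\ge2\Lambda$. By (11),
$$\lambda_{\min}(K^{\circ\gamma})\ge\tfrac12e^{-(\Gamma+1)/5}s^\Lambda\ge s^\Gamma.$$

*Proof of (b).* By (1), part (a) applies to the metric $d/\varepsilon_0$ with $\gamma=\varepsilon_0/\varepsilon$. Write
$$\alpha-\beta=(u_\alpha-u_\beta)\circ(K_\varepsilon u_\alpha)+u_\beta\circ\big(K_\varepsilon(u_\alpha-u_\beta)\big).$$
The operator norm of $K_\varepsilon$ is at most $n$. The Cauchy–Schwarz inequality and (6) therefore give $\|\alpha-\beta\|_1\le2n|u_\alpha-u_\beta|$. Insert this and (10) into (2).

The statement about graphs follows from $\Delta\le n-1$. □

**Remark 4.2.** Let $\varepsilon_c:=\inf\{\varepsilon:S_\varepsilon\not\ge0\}$ be the critical regularization of [5]. For a metric with $\varepsilon_c<\infty$, the theorem confines all re-entrant positivity to the window $[\varepsilon_c,\Gamma\varepsilon_c]$. In the terminology of [13, 14], part (a) says that if a finite metric space $X$ is positive definite, then so is every dilate $tX$ with $t\ge\Gamma(n,\Delta)$.

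## 5. Logarithmic Re-Entrance and the Necessity of the Exact Triangle Inequality

**Theorem 5.1** (Logarithmic re-entrance for metrics)**.** *Let $k\ge3$ and $n\ge100^k$. There is an $n$-point metric of spread at most $2$ such that:*

- *$S_{1/\gamma}$ is strictly positive definite for every positive integer $\gamma$;*
- *$S_{1/\gamma}$ takes negative values for $\gamma=\frac12,\frac32,\dots,k-\frac32$.*

*Consequently, among $n$-point metrics of spread at most $2$, the best factor that can replace $n-2$ in (3) is $\Theta(\log n)$.*

*Proof.* On $Q=\{\pm1\}^k$, consider the positive correlation matrix
$$A(\sigma,\tau):=\frac{2+\langle\sigma,\tau\rangle/k}3\in[\tfrac13,1].$$
The characters of $Q$ diagonalize $A^{\circ\gamma}$. With $\varphi(t)=((2+t/k)/3)^\gamma$, a character of degree $j$ has eigenvalue
$$\mu_j(\gamma)=\sum_{\sigma\in Q}\sigma_1\cdots\sigma_j\,\varphi(\sigma_1+\dots+\sigma_k).$$
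Apply the identity $h(1)-h(-1)=\int_{-1}^1h'$ in each of the first $j$ variables. This gives
$$\mu_j(\gamma)=2^k\,\frac{\gamma(\gamma-1)\cdots(\gamma-j+1)}{(3k)^j}\;\mathbb E\Big[\Big(\frac{2+\zeta/k}3\Big)^{\gamma-j}\Big] \tag{12}$$
for a random variable $\zeta$ with values in $[-k,k]$.

Let $2\le j\le k$ and $\gamma=j-\frac32$. The expectation in (12) is at least $1$, and the falling factorial is at most $-(j-2)!/4$. Using $k^{j-2}/(j-2)!\le e^k$ and $4k^2\le4^k$, we obtain
$$\mu_j(j-\tfrac32)\le-\frac{2^k}{4k^2(3e)^k}\le-(6e)^{-k}. \tag{13}$$

Put $N=50^k$. Since $n\ge2^kN$, there is a map $\pi:X\to Q$ whose fibres all have at least $N$ points. For $M\ge\log3$, define
$$d_M(x,y):=M-\log A(\pi x,\pi y)\qquad(x\ne y). \tag{14}$$
These distances lie in $[M,2M]$, so $d_M$ is a metric of spread at most $2$. Its kernel is
$$e^{-\gamma d_M}=(1-e^{-\gamma M})I+e^{-\gamma M}\big(A(\pi x,\pi y)^\gamma\big)_{x,y}.$$
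For positive integers $\gamma$, this is strictly positive definite by the Schur product theorem.

On a subset with exactly $N$ points in each fibre, its eigenvalues are
$$1-e^{-\gamma M}\qquad\text{and}\qquad1-e^{-\gamma M}\big(1-N\mu_j(\gamma)\big)\quad(0\le j\le k). \tag{15}$$
Take $M=\log3$. For $\gamma=j-\frac32$, (13) gives
$$-N\mu_j(\gamma)\ge\Big(\frac{50}{6e}\Big)^k>3^k\ge e^{\gamma M}.$$
Thus the $j$-th eigenvalue in (15) is negative.

The claims about $S_{1/\gamma}$ follow from (1) and (2). For the last statement, take $k=\lfloor\log_{100}n\rfloor$ for the lower bound and use Theorem 4.1 for the upper bound. □

We next place the rank-two matrices of FitzGerald and Horn [7] on a thin Cantor set. The result shows that Theorem 4.1 does not survive any fixed multiplicative relaxation of the triangle inequality.

**Theorem 5.2** (Almost ultrametric costs require the full exponent)**.** *Let $n\ge4$, $0<\eta\le1$ and $\gamma\in(n-3,n-2)$. There are an $n$-point ultrametric $d$ of spread at most $n^{2\log_2(10/\eta)}$ and a symmetric cost $C$ with*
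$$d\le C\le(1+\eta)d,$$
*such that $S_1\ge0$ but $S_{1/\gamma}$ takes negative values.*

*Proof.* Put $\lambda=\eta/10$ and $k=\lceil\log_2n\rceil$. Let $X$ consist of $n$ distinct numbers $t=\sum_{i=0}^{k-1}\sigma_i\lambda^i$ with digits $\sigma_i\in\{0,1\}$.

If the digits of $t$ and $t'$ first differ at position $i$, put $d_0(t,t')=\lambda^{2i}$. This is an ultrametric of spread at most $\lambda^{-2(k-1)}\le n^{2\log_2(10/\eta)}$. Moreover,
$$\frac{1-2\lambda}{1-\lambda}\le\frac{|t-t'|}{\lambda^i}\le\frac1{1-\lambda}.$$
Hence $(t-t')^2/d_0(t,t')$ varies over distinct pairs by a factor of at most $(1-2\lambda)^{-2}<1+\eta$.

For $h>0$, define
$$C(t,t'):=-\log\frac{1+h^2tt'}{\sqrt{(1+h^2t^2)(1+h^2t'^2)}}=\frac{h^2}2(t-t')^2+O(h^4).$$
For small $h$, a constant multiple $d$ of $d_0$ satisfies $d\le C\le(1+\eta)d$. The matrix $e^{-C}$ is a Gram matrix, so $S_1\ge0$.

By invertibility of the Vandermonde matrix, there is $w\in\mathbb R^X$ with $\sum_tw_tt^j=0$ for $0\le j\le n-2$ and $\sum_tw_tt^{n-1}=1$. Then
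$$\sum_{t,t'}w_tw_{t'}(1+h^2tt')^\gamma=\binom\gamma{n-1}h^{2n-2}+O(h^{2n}).$$
The binomial coefficient is negative, so this sum is negative for small $h$. The matrix $((1+h^2tt')^\gamma)$ is diagonally congruent to $e^{-\gamma C}$, and (1) completes the proof. □

**Remark 5.3** (Unweighted graphs)**.** Classical identities show that graphs can also have arbitrarily wide re-entrance windows; compare [12]. Consider the $k\times k$ matrices over $\mathbb F_2$, with $k\ge3$ and the graph metric $d(P,P')=\operatorname{rank}(P-P')$. The kernel $2^{-d}$ is positive semidefinite, since it is the probability that $Pv=P'v$ for a uniform vector $v$. On the other hand, Delsarte's eigenvalue formula [4] gives
$$\sum_P(-1)^{\operatorname{tr}P}\,2^{-\gamma\operatorname{rank}P}=\prod_{i=0}^{k-1}(1-2^{i-\gamma}),$$
which is negative for $k-2<\gamma<k-1$. Thus graphs on $n=2^{k^2}$ vertices can require a factor of at least $\sqrt{\log_2n}-1$.

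## 6. The Number of Re-Entrant Phases

The eigenvalue bound (10) also limits how often the sign of the Sinkhorn divergence can change.

**Theorem 6.1** (Counting the positive phases)**.**

(a) *For an $n$-point metric cost of spread $\Delta$, the set $\{\varepsilon>0:S_\varepsilon\ge0\}$ has at most $3n\Gamma^2\log\Gamma$ connected components, where $\Gamma=\Gamma(n,\Delta)$.*

(b) *For every $n$, there is an $n$-point metric of spread at most $5$ for which this set has at least $10^{-6}n-2$ components.*

*Proof.* By (1), we may count the components of $\mathcal B:=\{\gamma>0:e^{-\gamma d}\succeq0\}$.

*Proof of (a).* The set $\mathcal B$ is closed in $(0,\infty)$ and contains all large $\gamma$. It is closed under addition by the Schur product theorem. If $\inf\mathcal B=0$, it therefore equals $(0,\infty)$. Otherwise, rescale $d$ so that $\min\mathcal B=1$, and let $s$ be as in Theorem 4.1(a).

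Consider the entire function $F(z):=\det(e^{-zd})$. By (10), $F(\Gamma)\ge s^{n\Gamma}$. The left endpoints $z_1,\dots,z_q$ of any $q$ components of $\mathcal B$ are distinct zeros of $F$ in $[1,\Gamma)$.

Suppose first that $s>\Gamma^{-2}$. On the right half-plane, $|F|\le n^n$. Dividing by the Blaschke factors of the points $z_i$ gives
$$s^{n\Gamma}\le F(\Gamma)\le n^n\prod_{i=1}^q\frac{\Gamma-z_i}{\Gamma+z_i}\le n^ne^{-q/\Gamma}.$$
Hence $q\le n\Gamma\log n+2n\Gamma^2\log\Gamma\le3n\Gamma^2\log\Gamma$.

Suppose next that $s\le\Gamma^{-2}$, so that $s=\max d$. On the disc $|z-\Gamma|\le1/s$, every entry of $e^{-zd}$ has modulus at most $e$, and so $|F|\le(en)^n$. Jensen's formula gives
$$q\log\frac1{s\Gamma}\le n\log(en)+n\Gamma\log\frac1s.$$
Since $s\Gamma\le\sqrt s$, it follows that $q\le4n\Gamma\le3n\Gamma^2\log\Gamma$.

*Proof of (b).* We may assume that $r:=\lfloor n/10^6\rfloor\ge2$. Use the metric (14) with $k=3$ and exactly $N=50^3$ points in each fibre. It has $10^6$ points.

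By (12), on $[1,2]$ we have $\mu_0,\mu_1,\mu_2\ge0\ge\mu_3$. Thus, by (15), for $\gamma\in[1,2]$,
$$e^{-\gamma d_M}\succeq0\iff M\ge T(\gamma):=\gamma^{-1}\log\big(1-N\mu_3(\gamma)\big).$$
The function $T$ is real analytic and vanishes at $1$ and $2$, while $T(\frac32)>\log3$ by (13). Its maximum $M_*>\log3$ is therefore attained on a finite set $Z\subset(1,2)$.

Fix $z\in Z$. Choose distinct $a_1,\dots,a_r\in[1,\frac65]$ so close to $1$ that $a_i\gamma\in[1,2]$ for every $i$ and every $\gamma$ in the convex hull of the points $z/a_j$. In each of the $r-1$ gaps between these points, select a number outside the finite set $\bigcup_iZ/a_i$.

Now take $M\in(\log3,M_*)$ sufficiently close to $M_*$. At each selected number $\gamma$, all the kernels $e^{-\gamma a_id_M}$ are positive semidefinite. At $\gamma=z/a_i$, the $i$-th kernel is not.

Glue the $r$ spaces with metrics $a_id_M$ at one common point $o$, measuring distances between different pieces through $o$. Attach further points at distance $M$ from $o$, each as a separate piece, until there are $n$ points. All distances lie in $[M,5M]$.

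The Schur complement of the resulting kernel at $o$ is block diagonal, with one block for each piece. Hence the kernel is positive semidefinite exactly when the kernel of every piece is. The $r-1$ selected numbers therefore lie in different components of $\mathcal B$. □

**Remark 6.2** (What remains open)**.** We do not know whether the dependence on the spread in Theorem 4.1 is necessary. Without a bound on $\Delta$, our argument gives strict positivity only at integer exponents (Remark 3.4), together with the approximate positivity of Theorem 2.2. For polynomial spread, the optimal factor lies between the orders $\log n$ and $\log^3n$. We know of no family of metrics that requires more than $O(\log n)$.

## References

[1] J. Baslingker and B. Dan, *On Hadamard powers of positive semi-definite matrices*, arXiv:2201.04443 (2022).

[2] S. Chen, *Proof of a conjecture concerning the Hadamard powers of inverse M-matrices*, Linear Algebra Appl. **422** (2007), 477–481.

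[3] L. Danzer and B. Grünbaum, *Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee*, Math. Z. **79** (1962), 95–99.

[4] P. Delsarte, *Bilinear forms over a finite field, with applications to coding theory*, J. Combin. Theory Ser. A **25** (1978), 226–241.

[5] L. Eriksson, *The exact Schoenberg–Feydy positivity trichotomy, flat zero-loci, and critical regularization phase transitions of Sinkhorn divergences*, AIRR.SCIENCE, ARR-2026-462CJ3QN079CHS3H (2026).

[6] J. Feydy, T. Séjourné, F.-X. Vialard, S.-I. Amari, A. Trouvé, and G. Peyré, *Interpolating between optimal transport and MMD using Sinkhorn divergences*, AISTATS, PMLR **89** (2019), 2681–2690.

[7] C. H. FitzGerald and R. A. Horn, *On fractional Hadamard powers of positive definite matrices*, J. Math. Anal. Appl. **61** (1977), 633–642.

[8] A. Genevay, G. Peyré, and M. Cuturi, *Learning generative models with Sinkhorn divergences*, AISTATS, PMLR **84** (2018), 1608–1617.

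[9] D. Guillot, A. Khare, and B. Rajaratnam, *Critical exponents of graphs*, J. Combin. Theory Ser. A **139** (2016), 30–58.

[10] T. Jain, *Hadamard powers of some positive matrices*, Linear Algebra Appl. **528** (2017), 147–158.

[11] A. Khare, *Sharp nonzero lower bounds for the Schur product theorem*, arXiv:1910.03537 (2019).

[12] M. Koohestani, N. Obata, and H. Tanaka, *Scaling limits for the Gibbs states on distance-regular graphs with classical parameters*, SIGMA **17** (2021), 104.

[13] T. Leinster, *The magnitude of metric spaces*, Doc. Math. **18** (2013), 857–905.

[14] M. W. Meckes, *Positive definite metric spaces*, Positivity **17** (2013), 733–757.

[15] J. Vybíral, *A variant of Schur's product theorem and its applications*, Adv. Math. **368** (2020), 107140.

[16] A. Wigderson and A. Yehudayoff, *Population recovery and partial identification*, Mach. Learn. **102** (2016), 29–56.
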